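# A Short Convergence Proof for SVRG and Katyusha X with Inexact Preconditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction methods slow down on ill-conditioned finite sums. Liu, Feng and Yin (2019) remedy this by preconditioning SVRG and giving each subproblem a fixed number of FISTA iterations. We give a short proof of their linear convergence theorem, with the same rate and step sizes and a smaller constant. We measure the subproblem error in objective value, which removes the need to estimate optimality residuals and yields a Lyapunov function that contracts in every epoch. The printed theorem omits a hypothesis that its proof uses, and we show by a two-dimensional example that it is false as printed. Our accuracy condition is weaker than the omitted hypothesis, so it covers every case established by the original argument. We also derive the Katyusha X rate and the gradient complexity comparisons.

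## 1. Introduction

Many learning problems ask for the minimizer $x^*$ of a regularized finite sum

$$F(x)=f(x)+\psi(x)=\frac1n\sum_{i=1}^n f_i(x)+\psi(x),\qquad x\in\mathbb R^d. \tag{1.1}$$

The components $f_i$ are smooth but need not be convex. Their average is strongly convex, and $\psi$ is convex and possibly nonsmooth.

The method iPreSVRG of Liu, Feng and Yin (2019), cited below as LFY, runs SVRG in the metric of a fixed matrix $M\succ0$. It replaces each proximal step by $p$ iterations of an inner solver. Let $L,\sigma,\kappa$ be the smoothness constant, strong convexity constant and condition number in this metric. Suppose that the mean epoch length $m$ and the step size $\eta$ satisfy

$$m\ge4,\qquad 0<\eta\le\frac1{2\sqrt m\,L}, \tag{1.2}$$

and that the solver's error constant $c=c(p)$, recalled in (3.2), satisfies

$$64\kappa c^2\le1. \tag{1.3}$$

The main theorem of LFY (their Theorem 1) asserts that after $k$ epochs

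$$\mathbb E[F(x^k)-F(x^*)]=\mathcal O\big((1+\tfrac14m\eta\sigma)^{-k}\big). \tag{1.4}$$

This statement needs a correction. The last step of its proof requires

$$2L\eta^2-\eta+8c^2/\sigma\le0. \tag{1.5}$$

LFY check (1.5) at $\eta=1/(4L)$ and then pass to smaller step sizes, but (1.5) fails as $\eta\to0$. Section 5 shows that (1.2) and (1.3) alone do not imply (1.4). We prove (1.4) on the whole range (1.2), under an accuracy condition weaker than (1.5).

### 1.1 Related Work

SVRG is due to Johnson and Zhang (2013). For sums of nonconvex functions with exact proximal steps, Allen-Zhu (2018) proved a one-epoch inequality and built Katyusha X on it. He used geometrically distributed epoch lengths, an idea of Lei and Jordan (2017). Hannah et al. (2018) refined the resulting SVRG bound. From these works we keep the geometric averaging and the use of the snapshot and the minimizer as comparison points. Our momentum argument is a condensed form of Allen-Zhu's.

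The closest work is LFY, which contains the only earlier proof of (1.4) for iPreSVRG that we know. It bounds a subgradient residual through the last three FISTA iterates and converts that bound between norms. It then carries the residual through Allen-Zhu's lemmas with an auxiliary parameter, and ends with a weighted sum over epochs.

Our accuracy criterion comes from deterministic optimization. It is the multiplicative criterion of Bonettini et al. (2016) and Lee and Wright (2019), taken in expectation. Treating the subproblem as a strongly convex surrogate, and spending part of the strong convexity on the solver's error, is familiar from Catalyst (Lin et al., 2015; Kulunchakov and Mairal, 2019). Mai and Johansson (2019) and Lu and Xiao (2026) analyze other inexact SVRG methods, with convex components and additive tolerances.

### 1.2 Our Contributions

1. We prove (1.4) by evaluating the subproblem objective at three points. The solver's error is charged to the decrease of $F$, which telescopes. Appendices A and B contain the whole proof, and the only convergence result they cite is the classical $\mathcal O(1/j^2)$ bound for FISTA.
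2. We recover every case covered by LFY's argument. For their FISTA solver we also prove the theorem exactly as printed, with no lower bound on $\eta$, for all $m\le2.4\times10^6\,\kappa(M)^4$. A counterexample shows that it cannot hold for all $m$.
3. We give a complete proof of the Katyusha X rate, which LFY only sketch, and deduce their two complexity comparisons.

## 2. Preliminaries and Assumptions

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_M^2=x^TMx$, $\kappa(M)=\lambda_{\max}(M)/\lambda_{\min}(M)$, $[a]_+=\max\{a,0\}$ and $F^*=F(x^*)$.

**Assumption 1.** For all $x,y\in\mathbb R^d$:

1. $\|\nabla f_i(x)-\nabla f_i(y)\|_{M^{-1}}\le L\|x-y\|_M$ for each $i$.
2. $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac\sigma2\|y-x\|_M^2$, where $\sigma>0$.
3. $\psi$ is proper, closed and convex, and is finite at the initial point.

The constants $L$, $\sigma$ and $\kappa=L/\sigma$ are LFY's $L_f^M$, $\sigma_f^M$ and $\kappa_f^M$. The Euclidean condition number is denoted by $\kappa_f$.

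Let $h=h_1+h_2$ have a minimizer $\hat y$. Here $h_1$ is proper, closed and convex, and $h_2$ is convex with a $\Lambda$-Lipschitz gradient. FISTA starts from $\bar y_1=y_0$ and $t_1=1$, and sets

$$y_j=\operatorname{prox}_{h_1/\Lambda}\big(\bar y_j-\tfrac1\Lambda\nabla h_2(\bar y_j)\big),\quad t_{j+1}=\tfrac{1+\sqrt{1+4t_j^2}}2,\quad \bar y_{j+1}=y_j+\tfrac{t_j-1}{t_{j+1}}(y_j-y_{j-1}).$$

We call the $\bar y_j$ its *query points*. For $j\ge1$,

$$h(y_j)-h(\hat y)\le 2\Lambda\|y_0-\hat y\|^2/(j+1)^2. \tag{2.1}$$

See Beck and Teboulle (2009, Theorem 4.4) or Beck (2017, Theorem 10.34).

## 3. The Algorithms

Both algorithms and the inner procedure are those of LFY.

**One epoch from $x$.** Set $w_0=x$. At step $t$, draw $i_t$ uniformly from $\{1,\dots,n\}$ and compute

$$\tilde\nabla_t=\nabla f(x)+\nabla f_{i_t}(w_t)-\nabla f_{i_t}(x),$$

$$w_{t+1}\approx\arg\min_y\Big\{\psi(y)+\langle\tilde\nabla_t,y\rangle+\frac1{2\eta}\|y-w_t\|_M^2\Big\}. \tag{3.1}$$

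Return $x^+=w_{D+1}$, where $D$ is independent of all other draws and $\mathbb P(D=t)=\frac1m(1-\frac1m)^t$ for $t\ge0$.

**Algorithm 1 (iPreSVRG).** Obtain $x^{k+1}$ by one epoch from $x^k$.

**Algorithm 2 (iPreKatX).** Fix $\tau\in(0,1]$ and $y_{-1}=y_0=x_0$. Obtain the next output $y_{k+1}$ by one epoch from

$$x_{k+1}=\frac{\frac32y_k+\frac12x_k-(1-\tau)y_{k-1}}{1+\tau}.$$

**Procedure 1 (restarted FISTA).** Starting at $w_t$, apply $r$ consecutive runs of FISTA to (3.1), with step size $\eta/\lambda_{\max}(M)$. Each run has $p_0=\lceil2e\sqrt{\kappa(M)}\rceil$ iterations, so $p=rp_0$. LFY's error constant for this procedure is

$$c(p)=14\kappa(M)\frac{\sqrt q}{1-\sqrt q},\qquad q=\Big(\frac{4\kappa(M)}{p_0^2}\Big)^r\le e^{-2r}. \tag{3.2}$$

## 4. Main Theory

We first describe the solver's accuracy, then the two rates, and finally the gradient complexities. The proofs are in the appendices.

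Rescale the objective and the subproblem as

$$G=2\eta(F-F^*),\qquad \Psi_t(y)=2\eta\big[\psi(y)+f(w_t)+\langle\tilde\nabla_t,y-w_t\rangle-F^*\big]+\|y-w_t\|_M^2.$$

Let $\hat w_t$ minimize $\Psi_t$, and let $g_t=\Psi_t-\Psi_t(\hat w_t)$. By strong convexity,

$$g_t(y)\ge\|y-\hat w_t\|_M^2,\qquad G(y)\ge\eta\sigma\|y-x^*\|_M^2. \tag{4.1}$$

Write $\mathbb E_t$ for expectation given the history before $i_t$ is drawn. Algorithm 1 needs the remaining gap to be small compared with the decrease achieved:

$$\mathbb E_t\,g_t(w_{t+1})\le\delta\,\mathbb E_t[\Psi_t(w_t)-\Psi_t(w_{t+1})]\qquad\text{whenever }w_t\in\operatorname{dom}\psi. \tag{4.2}$$

Algorithm 2 may start an epoch outside $\operatorname{dom}\psi$, so there we compare the gap with the step length:

$$g_t(w_{t+1})\le\delta\,\|w_{t+1}-w_t\|_M^2. \tag{4.3}$$

**Lemma 1.** *Procedure 1 satisfies (4.2) and (4.3) with*

$$\delta=\frac q{(1-\sqrt q)^2}=\frac{c(p)^2}{196\,\kappa(M)^2}\le\frac1{(e^r-1)^2}.$$

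**Theorem 1.** *Let Assumption 1 and (1.2) hold. Suppose that the solver satisfies (4.2) with*

$$\delta\le\min\Big\{1,\ \frac1{16\,\kappa\,m\eta L}\Big\}. \tag{4.4}$$

*Put $V(x)=F(x)-F^*+\frac\sigma8\|x-x^*\|_M^2$. Then every epoch of Algorithm 1 divides $\mathbb EV$ by at least $1+\frac14m\eta\sigma$, and*

$$\mathbb E[F(x^k)-F^*]\le\tfrac54\big(1+\tfrac14m\eta\sigma\big)^{-k}\big(F(x^0)-F^*\big).$$

**Theorem 2.** *Let Assumption 1 and (1.2) hold, and let $\tau=\frac12\sqrt{\frac12m\eta\sigma}\le1$. Suppose that the solver satisfies (4.3) with $\delta\le\eta\sigma/8$. Then Algorithm 2 satisfies*

$$\mathbb E[F(y_k)-F^*]\le\tfrac32(1+\tau)^{-k}\big(F(x_0)-F^*\big).$$

**Remark 1.** By Lemma 1, $r=\lceil\ln(2+4\sqrt{\kappa m\eta L})\rceil$ runs ensure (4.4). Theorem 1 also admits randomized solvers, since (4.2) only asks that the expected gap shrink by the factor $\delta/(1+\delta)$. LFY list guarantees for randomized coordinate solvers among their open questions.

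LFY's analysis describes the solver by the residual condition

$$0\in\partial\psi(w_{t+1})+\tfrac1\eta M(w_{t+1}-w_t)+\tilde\nabla_t+Me_t,\qquad\|e_t\|_M\le\tfrac c\eta\|w_{t+1}-w_t\|_M. \tag{4.5}$$

The next lemma compares their hypotheses with ours.

**Lemma 2.** *Assume (1.2) and (1.3).*

1. *If (1.5) holds, then Procedure 1, and any solver satisfying (4.5), meets the accuracy conditions of Theorems 1 and 2.*
2. *Without (1.5), Procedure 1 still satisfies (4.4) whenever $m\eta L\le784\,\kappa(M)^2$. This includes every step size in (1.2) when $m\le1568^2\kappa(M)^4$.*

For gradient complexity we use LFY's accounting, in which an epoch costs $n+(1+pd)m$ component gradients. Their benchmarks for SVRG and Katyusha X, at the largest admissible step size, are

$$C_1(m,\varepsilon)=\frac{(n+m)\ln(1/\varepsilon)}{\ln\big(1+\sqrt m/(8\kappa_f)\big)},\qquad C_2(m,\varepsilon)=\frac{(n+m)\ln(1/\varepsilon)}{\ln\big(1+m^{1/4}/(4\sqrt{\kappa_f})\big)}.$$

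Their Theorems 3 and 4 assume that $\kappa$ is small. We read this as $\kappa=\mathcal O(1)$, which is how their calculation uses it.

**Theorem 3.** *Let Assumption 1 hold with $\kappa=\mathcal O(1)$ and $\kappa(M)=\mathcal O(\kappa_f)$. With suitable parameters, both algorithms reduce the expected gap by a factor $\varepsilon\le\frac12$ at cost $C'=\mathcal O\big((n+d\sqrt{\kappa_f})\ln\frac1\varepsilon\big)$. Hence*

$$\frac{C'}{\min_mC_1}=\mathcal O\Big(\frac{\sqrt n}{\kappa_f}+\frac d{\sqrt{n\kappa_f}}\Big),\qquad\frac{C'}{\min_mC_2}=\mathcal O\Big(\frac{n^{1/4}}{\sqrt{\kappa_f}}+\frac d{n^{3/4}}\Big).$$

In each bound the first term dominates exactly when $\kappa_f<n^2d^{-2}$. This gives the four ratios stated by LFY.

## 5. Counterexamples

The two examples below show why the solver's accuracy must depend on the epoch length. Neither is used to prove the results of Section 4.

### 5.1 Restarted FISTA

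Let $n=d=2$, write points as $(a,b)$, and put $\eta=1/(10\sqrt m)$. Define

$$f_1=a^2+b^2,\qquad f_2=(a+b)^2,\qquad\psi=\begin{cases}\frac7{2\eta}b^2,&b\ge0,\\+\infty,&b<0.\end{cases}$$

Take $M=I-\epsilon\ell\ell^T$, where $\ell=(s,1)^T$, $s=\pm1$ and $0<\epsilon\le\frac1{12}$.

The eigenvalues of $M$ are $1$ and $1-2\epsilon$, so $\kappa(M)\le\frac65$ and $p_0=6$. Assumption 1 holds with $L=5$ and $\sigma=1$, and $F^*=0$. Condition (1.2) holds for all $m\ge4$. For $r\ge6$ we have $c(p)\le16.8/(e^6-1)<0.05$, so (1.3) holds too. The printed theorem therefore predicts $\mathbb EF(x^k)=\mathcal O\big((1+\sqrt m/40)^{-k}\big)$.

**Proposition 1.** *For every $r\ge1$ there are $\epsilon$, $s$ and $\zeta>0$, independent of $m$, with the following property. For all large $m$, Algorithm 1 with Procedure 1 and $x^0=(1,0)$ satisfies*

$$\mathbb EF(x^k)\ge(\zeta/12)^{2k}\qquad\text{for all }k.$$

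Fixing one sufficiently large $m$ contradicts (1.4), whatever its hidden constant. The cause is a bias. Gradient noise repeatedly pushes the iterate off the line $b=0$ and back. Truncated FISTA makes these two moves along slightly different slopes, so the iterate drifts sideways.

### 5.2 General Solvers

For the class of solvers in Theorem 1, condition (4.4) has the right order when epochs are long.

**Proposition 2.** *Let (1.2) hold with $\kappa\ge2$ and $m\eta\sigma\ge4$, and let $0<\delta\le1$. If (1.4) holds for every problem with these constants and every solver satisfying (4.2), then $\delta\le200/(\kappa m\eta L)$.*

## 6. Conclusions and Future Work

Measuring inexactness in objective value reduces the analysis of iPreSVRG to one inequality per step and one Lyapunov function. It also corrects the accuracy hypothesis of the original theorem.

We leave two questions open. (a) Can the condition $\delta\le\eta\sigma/8$ for iPreKatX be relaxed? It covers everything that LFY's sketch covers, but we make no claim about their printed Theorem 2 beyond it. (b) Is there an equally short proof for epochs of fixed length?

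## A. Proof of Lemma 1

The smooth part of $\Psi_t$ has a $2\lambda_{\max}(M)$-Lipschitz gradient. By (2.1), one run takes a point $y$ to a point $y'$ with $g_t(y')\le q^{1/r}\|y-\hat w_t\|_M^2$. Chaining the $r$ runs by (4.1), as in the usual restart argument, gives

$$\|w_{t+1}-\hat w_t\|_M^2\le g_t(w_{t+1})\le q\|w_t-\hat w_t\|_M^2\le q\,g_t(w_t).$$

This is (4.2) with the constant $q/(1-q)\le\delta$. It also gives $(1-\sqrt q)\|w_t-\hat w_t\|_M\le\|w_{t+1}-w_t\|_M$, and hence (4.3). ∎

## B. Proof of Theorem 1

Condition on the starting point $x$ of an epoch, and let $w_t$ be defined for all $t\ge0$. Put

$$\theta=\tfrac12\eta\sigma,\qquad\rho=\tfrac12m\theta=\tfrac14m\eta\sigma.$$

By (1.2), $\eta L\le\frac14$ and $\theta\le\frac18$. The error $\xi_t=\tilde\nabla_t-\nabla f(w_t)$ is the centered version of $\nabla f_{i_t}(w_t)-\nabla f_{i_t}(x)$, so

$$\mathbb E_t\xi_t=0,\qquad\mathbb E_t\|\xi_t\|_{M^{-1}}^2\le L^2\|w_t-x\|_M^2. \tag{B.1}$$

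**Lemma 3 (one step).** *Under the hypotheses of Theorem 1, let $A=\delta/\theta$. For every $u\in\operatorname{dom}\psi$,*

$$\begin{aligned}&\mathbb E_t\big[(1+A)G(w_{t+1})+(1-\theta)\|w_{t+1}-u\|_M^2\big]\\&\qquad\le G(u)+AG(w_t)+(1-2\theta)\|w_t-u\|_M^2+\tfrac1{2m}\|w_t-x\|_M^2.\end{aligned} \tag{B.2}$$

*Proof.* Split $w_{t+1}-u$ at $\hat w_t$. Young's inequality and (4.1) give $(1-\theta)\|w_{t+1}-u\|_M^2\le g_t(u)+(\frac1\theta-1)g_t(w_{t+1})$, that is,

$$\Psi_t(w_{t+1})+(1-\theta)\|w_{t+1}-u\|_M^2\le\Psi_t(u)+g_t(w_{t+1})/\theta. \tag{B.3}$$

By (4.2),

$$\mathbb E_t\big[(1+A)\Psi_t(w_{t+1})+(1-\theta)\|w_{t+1}-u\|_M^2\big]\le\mathbb E_t\big[\Psi_t(u)+A\Psi_t(w_t)\big].$$

It remains to compare $\Psi_t$ with $G$ at the three points. First, $\Psi_t(w_t)=G(w_t)$. Second, strong convexity of $f$ gives

$$\mathbb E_t\Psi_t(u)\le G(u)+(1-2\theta)\|w_t-u\|_M^2. \tag{B.4}$$

Third, smoothness of $f$ and $\eta L\le\frac14$ give, for every $y$,

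$$\Psi_t(y)\ge G(y)+2\eta\langle\xi_t,y-w_t\rangle+\tfrac34\|y-w_t\|_M^2\ge G(y)-\tfrac43\eta^2\|\xi_t\|_{M^{-1}}^2. \tag{B.5}$$

Take $y=w_{t+1}$ and use (B.1). By (1.2) and (4.4), the resulting coefficient of $\|w_t-x\|_M^2$ is

$$\tfrac43(1+A)\eta^2L^2=\tfrac43\eta^2L^2+\tfrac83\delta\kappa\eta L\le\tfrac1{3m}+\tfrac1{6m}=\tfrac1{2m}.\qquad∎$$

**Lemma 4 (one epoch).** *Assume (1.2). Suppose that (B.2) holds at every step, for some $A\ge0$ and $u\in\operatorname{dom}\psi$. Then*

$$\begin{aligned}&\mathbb E\big[m(G(x^+)-G(u))+A(G(x^+)-G(x))+(1+\rho)\|x^+-u\|_M^2\big]\\&\qquad\le\|x-u\|_M^2+\tfrac12\mathbb E\|x^+-x\|_M^2.\end{aligned} \tag{B.6}$$

*Here $x\in\operatorname{dom}\psi$ if $A>0$. If $A=0$, the terms multiplied by $A$ are omitted and $x$ is arbitrary.*

*Proof.* Let $Y_{t+1}$ be the expectation of the left side of (B.2). Since $\|w_t-x\|_M^2\le2\|w_t-u\|_M^2+2\|u-x\|_M^2$, we have $Y_1<\infty$ and $Y_{t+1}\le(1+\frac1m)Y_t+\text{const}$. Thus $\sum_t(1-\frac1m)^tY_{t+1}<\infty$, and all expectations below are finite.

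The geometric law is memoryless, so for every nonnegative or bounded $\varphi$,

$$\mathbb E\varphi(w_D)=\tfrac1m\varphi(x)+(1-\tfrac1m)\mathbb E\varphi(x^+). \tag{B.7}$$

Average (B.2) over $t=D$, apply (B.7) on the right, and multiply by $m$. The net coefficient of $\mathbb E\|x^+-u\|_M^2$ on the left is

$$m(1-\theta)-(m-1)(1-2\theta)=1+(m-2)\theta\ge1+\rho.$$

The two squared distances remaining on the right have coefficients $1-2\theta\le1$ and $\frac12(1-\frac1m)\le\frac12$. ∎

*Proof of Theorem 1.* Let $P=G(x)-\mathbb EG(x^+)$ and $S=\frac12\mathbb E\|x^+-x\|_M^2$. Since $\delta\le1$, we have $A\le1/\theta$.

With $u=x$, inequality (B.6) reads $(1+m\theta)S\le(m+A)P$. Hence $P\ge0$ and $S\le P/\theta$. With $u=x^*$, it gives

$$\mathbb E\big[mG(x^+)+(1+\rho)\|x^+-x^*\|_M^2\big]\le\|x-x^*\|_M^2+AP+S\le\|x-x^*\|_M^2+\tfrac2\theta P.$$

Because $m+\frac2\theta=(1+\rho)\frac2\theta$, this rearranges to

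$$(1+\rho)\,\mathbb E\big[\tfrac2\theta G(x^+)+\|x^+-x^*\|_M^2\big]\le\tfrac2\theta G(x)+\|x-x^*\|_M^2.$$

The right side equals $\frac8\sigma V(x)$. Iterate over the epochs, and use $F-F^*\le V\le\frac54(F-F^*)$, which follows from (4.1). ∎

## C. Proof of Lemma 2

*Part 1.* Suppose that (4.5) holds, and put $\Delta=\|w_{t+1}-w_t\|_M$. Then $-2\eta Me_t\in\partial\Psi_t(w_{t+1})$, so for every $y$,

$$\Psi_t(y)\ge\Psi_t(w_{t+1})-2c\Delta\|y-w_{t+1}\|_M+\|y-w_{t+1}\|_M^2.$$

Minimizing over $y$ gives (4.3) with $\delta=c^2$. Taking $y=w_t$ gives $\Psi_t(w_t)-\Psi_t(w_{t+1})\ge(1-2c)\Delta^2$. Since $c\le\frac18$, condition (4.2) holds with $\delta=\frac43c^2\le1$. By Lemma 1, these constants also work for Procedure 1.

Now (1.5) implies $c^2\le\eta\sigma/8$, which is the condition of Theorem 2. It also implies (4.4), because

$$16\cdot\tfrac43c^2\kappa m\eta L\le\tfrac83m\eta^2L^2\le\tfrac23.$$

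*Part 2.* Lemma 1 and (1.3) give $16\delta\kappa\le1/(784\,\kappa(M)^2)$. For the last assertion, (1.2) gives $m\eta L\le\sqrt m/2$. ∎

## D. Proof of Theorem 2

By (4.3), the last term of (B.3) is at most $\frac14\|w_{t+1}-w_t\|_M^2$. The first inequality in (B.5) gives

$$\Psi_t(w_{t+1})-\tfrac14\|w_{t+1}-w_t\|_M^2\ge G(w_{t+1})-2\eta^2\|\xi_t\|_{M^{-1}}^2.$$

Together with (B.1), (B.4) and $2\eta^2L^2\le\frac1{2m}$, this proves (B.2) with $A=0$.

Translate so that $x^*=0$. Condition on the history before the epoch from $x_{k+1}$, and let $\bar x=\frac12(x_{k+1}+y_{k+1})$. Since $\rho=2\tau^2$, Lemma 4 and the parallelogram law give

$$\mathbb E\big[\tfrac m2(G(y_{k+1})-G(u))+\tau^2\|y_{k+1}-u\|_M^2\big]\le\mathbb E\big[\|x_{k+1}-u\|_M^2-\|\bar x-u\|_M^2\big].$$

The right side is affine in $u$. Combine the cases $u=0$ and $u=y_k$ with weights $\tau$ and $1-\tau$, and discard the term containing $\|y_{k+1}-y_k\|_M^2$. With $z_k=x_{k+1}-(1-\tau)y_k$, we obtain

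$$\mathbb E\big[\tfrac m2G(y_{k+1})+\|\bar x-(1-\tau)y_k\|_M^2+\tau\|\tau y_{k+1}\|_M^2\big]\le(1-\tau)\tfrac m2G(y_k)+\|z_k\|_M^2.$$

The momentum rule says that

$$(1+\tau)z_{k+1}=\big(\bar x-(1-\tau)y_k\big)+\tau(\tau y_{k+1}).$$

By convexity, the two norm terms on the left therefore sum to at least $(1+\tau)\|z_{k+1}\|_M^2$. Since $1-\tau\le1/(1+\tau)$, the quantity

$$W_k=\tfrac m2G(y_k)+(1+\tau)\|z_k\|_M^2$$

satisfies $\mathbb EW_{k+1}\le W_k/(1+\tau)$. Finally, $z_0=\tau x_0$, so (4.1) gives $(1+\tau)\|z_0\|_M^2\le\frac m4G(x_0)$. Hence $W_0\le\frac32\cdot\frac m2G(x_0)$. ∎

## E. Proof of Theorem 3

Take $m=4$, $\eta=1/(4L)$ and $r=\lceil\ln(1+\sqrt{32\kappa})\rceil$. Lemma 1 gives $\delta\le1/(32\kappa)$, so Theorems 1 and 2 apply, with $\frac14m\eta\sigma=1/(4\kappa)$ and $\tau=1/\sqrt{8\kappa}$. Both methods need $\mathcal O(\ln\frac1\varepsilon)$ epochs, and $p=\mathcal O(\sqrt{\kappa_f})$. This bounds $C'$.

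Since $\ln(1+z)\le z$ and $n+m\ge n^{1-\alpha}m^\alpha$ for $\alpha\in[0,1]$, every $m$ satisfies

$$C_1\ge8\kappa_f\sqrt n\,\ln\tfrac1\varepsilon,\qquad C_2\ge4\sqrt{\kappa_f}\,n^{3/4}\ln\tfrac1\varepsilon.$$

Dividing gives the two ratios. ∎

## F. Proof of Propositions 1 and 2

*Proof of Proposition 1.* Fix $r$. Every smallness requirement on $\epsilon$ below depends only on $r$.

Consider an epoch from $x=(1,0)$. At $w_t=(a,b)$, the estimator $v=\tilde\nabla_t$ takes the equally likely values

$$v^1=(2a,\ 2b+1),\qquad v^2=(2a+2b,\ 2a+2b-1).$$

Write $b=\eta B$ and $v=(v_a,v_b)$, and write the inner iterates as $w_t+\eta h$. FISTA's proximal gradient map becomes

$$h\longmapsto\Big(s\epsilon z-v_a,\ \ \tfrac18[B-v_b+\epsilon z]_+-B\Big),\qquad z=\ell^Th. \tag{F.1}$$

This map does not involve $\eta$. Each query point arises from $h=0$ by fewer than $p$ applications of (F.1) and fixed linear combinations. Its value of $z$ is therefore a Lipschitz function of $(B,v)$ that vanishes at the origin, with a constant depending only on $r$. Take $\epsilon$ so small that $|\epsilon z|\le\frac14$ at every query point whenever $0\le B\le\frac12$ and $\|v\|_\infty\le4$.

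*Step 1: an invariant region.* Suppose that $|a|\le1$ and $0\le B\le\frac12$, and write $w_{t+1}=(a',\eta B')$. By (F.1), $|a'-(1-2\eta)a|\le\eta$, so

$$|a'|\le1-\eta,\qquad a'\ge a-3\eta. \tag{F.2}$$

If $i_t=1$, then $v_b\ge1$ and so $B'=0$. If $i_t=2$, then $0\le B'\le\frac18(\frac12+3+\frac14)<\frac12$. The whole epoch therefore stays in this region.

*Step 2: two different slopes.* Replace $v^1$ and $v^2$ temporarily by $(0,1)$ and $(0,-1)$. The argument of $[\cdot]_+$ in (F.1) is then negative at every query point in the first case, and positive in the second. The induced maps on $z$ are

$$z\mapsto\epsilon z-B,\qquad z\mapsto\tfrac98\epsilon z+\tfrac18(1-7B).$$

For an affine map $z\mapsto\mu z+\nu$, the last query point of Procedure 1 has $z=K(\mu)\nu$. Here $K$ is a polynomial depending only on $r$, and $K(0)=1$. Put $K_1=K(\epsilon)$ and $K_2=K(9\epsilon/8)$, both positive for small $\epsilon$. The two outputs are

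$$h^1=-B\,(\alpha_1,1),\qquad h^2=\omega(1-7B)\,(\alpha_2,1),$$

where

$$\alpha_1=s\epsilon K_1,\qquad\alpha_2=\frac{s\epsilon K_2}{1+\epsilon K_2/8},\qquad\omega=\frac{1+\epsilon K_2/8}8.$$

Let $H(\mu)=\mu+1/K(\mu)$. Then

$$s\epsilon/\alpha_1=H(\epsilon)-\epsilon,\qquad s\epsilon/\alpha_2=H(9\epsilon/8)-\epsilon.$$

The rational function $H$ is nonconstant, because it is unbounded at infinity. It is therefore strictly monotone on some interval $(0,\mu_0)$, and so $\alpha_1\ne\alpha_2$ for small $\epsilon$. Choose the sign $s$ so that $\alpha_1<\alpha_2$.

Define $\lambda\in(\alpha_1,\alpha_2)$ by $\lambda-\alpha_1=7\omega(\alpha_2-\lambda)$, and let $\varphi(a,b)=a-\lambda b$. Then $\lambda=\mathcal O(\epsilon)$, and for all $B\in[0,\frac12]$,

$$\tfrac12\big(\varphi(h^1)+\varphi(h^2)\big)=\tfrac12\omega(\alpha_2-\lambda)=:\zeta>0.$$

*Step 3: the drift.* Let $h$ be the solver's output. By (F.1), $\varphi(h)+v_a$ is $\mathcal O(\epsilon)$-Lipschitz in $v$ for the maximum norm. Take $\epsilon$ so small that this constant is at most $\frac12$ and $|\lambda|\le1$.

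The true estimators differ from $(0,\pm1)$ by at most $2|a|+\eta$ in that norm, and $\mathbb E_tv_a\le2a+\eta/2$. Consequently

$$\mathbb E_t[\varphi(w_{t+1})-\varphi(w_t)]\ge\eta(\zeta-2a-|a|-\eta)\ge\eta(\zeta-3[a]_+-\eta).$$

Average over $t=D$. Since the iterates are bounded, (B.7) turns the left side into $\frac1m(\mathbb E\varphi(x^+)-1)$. This is nonpositive, because (F.2) gives $\varphi(x^+)\le1-\eta+\eta/2$. Writing $a_D$ for the first coordinate of $w_D$, we conclude that

$$\mathbb E[a_D]_+\ge(\zeta-\eta)/3.$$

*Step 4: successive epochs.* Let $N(a,b)=[a]_+$ if $b=0$, and $N(a,b)=0$ otherwise. The event $i_D=1$ has probability $\frac12$, is independent of $w_D$, and puts $x^+$ on the line $b=0$. By (F.2),

$$\mathbb EN(x^+)\ge\tfrac12\big(\mathbb E[a_D]_+-3\eta\big)\ge\frac{\zeta-10\eta}6\ge\frac\zeta{12}$$

once $m$ is so large that $\eta\le\zeta/20$.

The algorithm is positively homogeneous on this instance, and $N\ge0$. Hence $\mathbb E[N(x^{k+1})\mid x^k]\ge\frac\zeta{12}N(x^k)$ for every $x^k$. Since $F\ge N^2$, Jensen's inequality gives $\mathbb EF(x^k)\ge(\zeta/12)^{2k}$. ∎

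*Proof of Proposition 2.* Take $d=1$, $M=1$, $\psi=0$, $x^0=1$ and $f_{1,2}(y)=\frac12\big(\sigma\pm(L-\sigma)\big)y^2$. With $q=\delta/(1+\delta)$, the solver

$$w_{t+1}=w_t-\eta\tilde\nabla_t+\sqrt q\,\eta|\tilde\nabla_t|$$

satisfies (4.2). Put $\beta=\sqrt q(L-\sigma)$. Since $\mathbb E_t|\tilde\nabla_t|\ge(L-\sigma)(x-w_t)$,

$$\mathbb E_tw_{t+1}\ge(1-\eta\sigma-\eta\beta)w_t+\eta\beta x.$$

By induction, $\mathbb E[w_t\mid x]\ge\gamma_tx$, with constants $\gamma_t\in[\beta/(\sigma+\beta),1]$ that do not depend on $x$. If (1.4) holds, the iterates are integrable, and so $\mathbb Ex^k\ge(\beta/(\sigma+\beta))^k$.

Comparing with (1.4) by Jensen's inequality gives $(1+\sigma/\beta)^2\ge1+\rho$, where $\rho=\frac14m\eta\sigma\ge1$. Thus $\sigma/\beta\ge(\sqrt2-1)\sqrt\rho$, which implies $q(\kappa-1)^2\rho<6$. Finally, $q\ge\delta/2$ and $\kappa-1\ge\kappa/2$ give $\delta\kappa m\eta L<192$. ∎
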